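# How rough may E(X|W) be? A necessary and sufficient condition for inference in semiparametric additive isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares and empirical likelihood inference in semiparametric additive isotonic regression need no smoothing parameter, but the theory of Cheng, Zhao and Li (2012) assumes that the regressions $E(X|W_j)$ are Lipschitz. We determine exactly how far this assumption can be relaxed. The isotonic covariates are continuous and pairwise independent, the linear covariates are bounded, and the errors are independent of both with finite variance. A mean oscillation index $V_*$ of the regressions then gives the answer. Least squares is root-$n$ consistent for all bounded monotone components if and only if $V_*<\infty$. The estimator and the empirical likelihood ratio keep their smooth-case limit laws for all bounded strictly increasing components if and only if $V_*=0$. In particular, any Hölder exponent above $1/2$ suffices for these laws, and exponent $1/2$ does not. For exponents $s<1/2$ the worst-case rate of least squares is $n^{-(1+s)/3}$. Coverage can then tend to zero along a subsequence, even with normal errors and bi-Lipschitz components.

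*AMS subject classifications:* 62G08, 62G15, 62G20

*Keywords:* Empirical likelihood; Isotonic regression; Lower bound; Mean oscillation; Semiparametric additive model

## 1. Introduction

Consider $n$ independent observations from the model

$$Y=X'\beta_0+f(W)+\epsilon,\qquad f(W)=\sum_{j=1}^J h_j(W_j),\tag{1.1}$$

where $X\in\mathbb R^p$, the dimensions $p$ and $J$ are fixed, and each $h_j$ is bounded and nondecreasing. Huang [8] proved asymptotic normality of the least squares estimate of $\beta_0$ for $J=1$, and Cheng [3] treated general $J$. Related theory appears in [11,17,19]. Cheng, Zhao and Li [4] built an empirical likelihood (EL) confidence region on the same fit. The attraction of these methods is that monotonicity alone selects the amount of smoothing.

That amount is adapted to $h_j$. The bias in estimating $\beta_0$, however, also involves $\zeta_j(w)=E(X|W_j=w)$, which the isotonic fit does not see. Condition S3 of [4] requires $\zeta_j$ to be Lipschitz. We ask for which $\zeta_j$ the automatic smoothing is adequate.

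Under the pairwise independence of $W_1,\dots,W_J$ assumed in [4], we answer this question for every fixed covariate law with bounded $X$. There are three regimes, according to whether an index $V_*$ is zero, positive and finite, or infinite. In the first, the usual normal limit holds for all strictly increasing components. In the second, the root-$n$ rate survives but the limit can be biased. In the third, the rate can be lost and coverage can vanish. The positive results need only two error moments and no quantitative lower bound on the growth of $h_j$. For Hölder exponents below $1/2$ we also find the exact worst-case rate, and show that no other bounded, consistent monotone fit repairs the score.

The closest earlier results on rough weight functions concern linear functionals of the Grenander estimator. Söhl [14] obtained uniform central limit theorems over Hölder balls of exponent greater than $1/2$. Jankowski [9], following [2], showed that flat pieces of a density add a Brownian term with nonzero mean to the limit. Our Lemma A.4 is an additive regression version of her result. Dai et al. [5] bounded the pointwise bias of isotonic regression from above and below. McGrath and Mukherjee [12] showed that wavelet plug-in estimators of a related functional can require undersmoothing. To our knowledge, no necessary and sufficient condition on the weight function has been given, either for (1.1) or for the Grenander estimator.

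Section 2 defines the index and treats least squares. Section 3 treats the EL region, and corrects the limit law stated in [4]. Section 4 gives examples and the exact rate, and Section 5 records what remains open. All proofs are in the Appendix.

## 2. The normal approximation method

The procedures use $W_j$ only through its ranks. We therefore take each $W_j$ to be uniform on $[0,1]$, and measure smoothness on this scale. Put

$$U=X-\sum_{j=1}^J\zeta_j(W_j),\qquad A=E(UU'),\qquad \sigma^2=E\epsilon^2 .$$

Let $\mathcal K_j\subset\mathbb R^n$ be the cone of vectors that are nondecreasing in the order of $W_{1j},\dots,W_{nj}$. Let $\hat f(\beta)$ be the projection of $(Y_i-X_i'\beta)_{i\le n}$ on $\mathcal K_1+\dots+\mathcal K_J$. The residuals and the score are

$$r_i(\beta)=Y_i-X_i'\beta-\hat f_i(\beta),\qquad T_n(\beta)=n^{-1/2}\sum_{i=1}^nX_ir_i(\beta).$$

The estimate $\hat\beta_n$ is any minimizer of $\sum_ir_i(\beta)^2$ over $\mathbb R^p$.

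For a bounded measurable $g$ on $[0,1]$ and an interval $I$, write $g_I$ for the mean of $g$ on $I$. Define

$$\nu_g(I)=|I|^{-1/2}\int_I|g-g_I|,\qquad V_\delta(g)=\sup_{\mathcal F}\sum_{I\in\mathcal F}\nu_g(I),\qquad V(g)=\lim_{\delta\downarrow0}V_\delta(g).\tag{2.1}$$

Here $\mathcal F$ ranges over finite families of nonoverlapping intervals of length at most $\delta$. Let $V_*$ be the largest value of $V$ among the coordinates of $\zeta_1,\dots,\zeta_J$.

Let $\mathcal H$ be the space of tuples $h=(h_1,\dots,h_J)$ of continuous nondecreasing functions, with the uniform metric. A property of points of a complete metric space is *generic* if it holds on a dense $G_\delta$ set. Strict increase is generic in $\mathcal H$. Adding constants to the $h_j$ changes neither $T_n$ nor $\hat\beta_n$, so the counterexamples below can be centered as in [4].

**Theorem 2.1.** *Fix a law of $(X,W,\epsilon)$ satisfying Conditions C1–C3 in the Appendix. If $V_*<\infty$, then $\hat\beta_n-\beta_0=O_P(n^{-1/2})$ for every bounded nondecreasing $h$. Moreover:*

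*(i) If $V_*=0$, then for every bounded strictly increasing $h$,*

$$\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,\sigma^2A^{-1}).\tag{2.2}$$

*(ii) If $0<V_*<\infty$, there is a vector $\mu$ with $|\mu|\ge c\sigma V_*$, where $c>0$ is an absolute constant, such that for generic $h\in\mathcal H$,*

$$\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{d}N(A^{-1}\mu,\sigma^2A^{-1})\quad\text{along a subsequence.}$$

*(iii) If $V_*=\infty$, then for generic $h\in\mathcal H$, $\sqrt n|\hat\beta_n-\beta_0|\to\infty$ in probability along a subsequence.*

Thus root-$n$ consistency for all monotone $h$ is equivalent to $V_*<\infty$, and (2.2) for all strictly increasing $h$ is equivalent to $V_*=0$. The counterexamples are fixed distributions that do not change with $n$. In case (iii), every Wald region whose estimate of $\sigma^2A^{-1}$ is bounded in probability has coverage tending to zero along the subsequence.

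The factor $|I|^{-1/2}$ in (2.1) has a simple origin. On an interval $I$ where $h_j$ is effectively constant, the isotonic error is of order $(n|I|)^{-1/2}$. It tends to be negative on the left of $I$ and positive on the right. Its contribution to the score is therefore of order at most $\nu_{\zeta_j}(I)$. The converse consists in showing that, for any $\zeta_j$, the steps of $h_j$ can be placed so that a fixed fraction of these bounds accumulates with one sign.

## 3. The empirical likelihood confidence region

Let $\mathbf 1_p=(1,\dots,1)'$. The estimating function and log-likelihood ratio of [4] are

$$\psi_i(\beta)=r_i(\beta)\{X_i-\hat f_i(\beta)\mathbf 1_p\},$$

$$l_n(\beta)=-2\log\sup\Big\{\prod_inp_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\psi_i(\beta)=0\Big\}.$$

Write $v^{\otimes2}=vv'$. Since $E(U|W_j)=0$ for every $j$,

$$B:=E\{X-f(W)\mathbf 1_p\}^{\otimes2}=A+E\Big\{\sum_j\zeta_j(W_j)-f(W)\mathbf 1_p\Big\}^{\otimes2}.$$

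**Theorem 3.1.** *Assume C1–C3, and let $Z\sim N(0,A)$.*

*(i) If $V_*=0$, then $l_n(\beta_0)\xrightarrow{d}Z'B^{-1}Z$ for every bounded strictly increasing $h$.*

*(ii) If $0<V_*<\infty$, then for generic $h\in\mathcal H$, $l_n(\beta_0)\xrightarrow{d}(Z+\mu/\sigma)'B^{-1}(Z+\mu/\sigma)$ along a subsequence, with $\mu\ne0$ as in Theorem 2.1.*

*(iii) If $V_*=\infty$, then for generic $h\in\mathcal H$, $l_n(\beta_0)\to\infty$ in probability along a subsequence.*

The laws in (i) and (ii) have different means, so $V_*=0$ is again necessary and sufficient. In case (iii), no critical value that is bounded in probability keeps the coverage away from zero.

**Remark 3.1.** Theorem 3.1 of [4] states the limit $\chi^2_p$. This is correct only when $B=A$. Otherwise the limit in (i) is a weighted chi-squared law with weights in $(0,1]$, and chi-squared calibration is conservative. For example, take $p=J=1$, $h_1(w)=w-1/2$, normal errors, and a random sign $X$ independent of $W$. The limit is then $\frac{12}{13}\chi_1^2$. The gap in [4] is that (A.11) there compares the sums of two estimating functions, which does not compare their second moments. Weighted limits are common for plug-in EL; see [1,6].

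## 4. Examples and the exact rate

If $g$ is Hölder of exponent $s\ge1/2$, then $V_\delta(g)\le C\delta^{s-1/2}$. If $g$ has finite $q$-variation with $1\le q\le2$, Hölder's inequality gives $V_\delta(g)\le C\delta^{1/q-1/2}$. Hence $V(g)=0$ when $s>1/2$ or $q<2$. In particular, jumps are allowed.

In the other direction, consider the Weierstrass function

$$g_s(w)=\sum_{k\ge0}2^{-ks}\cos(2^{k+1}\pi w),\qquad 0<s<1,$$

which is Hölder of exponent $s$. The $k$th cosine has mean zero on every dyadic interval of length $2^{-k}$. Integrating against this cosine gives $\sum_I\nu_{g_s}(I)\ge\frac12 2^{k(1/2-s)}$, where the sum is over those intervals. So $0<V(g_{1/2})<\infty$, and $V(g_s)=\infty$ for $s<1/2$. A covariate $X\in\{-1,1\}$ for which $E(X|W)$ is a small multiple of $g_s(W_1)$ therefore exhibits all three regimes as $s$ varies.

**Theorem 4.1.** *Assume C1–C3, and let every $\zeta_j$ be Hölder of exponent $s\in[0,1/2]$, where $s=0$ imposes no restriction. For every bounded nondecreasing $h$,*

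$$\hat\beta_n-\beta_0=O_P(n^{-(1+s)/3}).$$

This rate is sharp even when all assumptions of [4] other than S3 hold. For $0<s<1/2$, let $\mathcal G_s$ be the space of pairs $(h_1,\zeta)$, with the uniform metric, such that $\int h_1=\int\zeta=0$ and

$$\tfrac12\le\frac{h_1(w)-h_1(w')}{w-w'}\le\tfrac32,\qquad|\zeta(w)-\zeta(w')|\le\tfrac12|w-w'|^s\qquad(w\ne w').$$

This space is convex and compact. Each pair specifies a model with $p=1$, $W$ uniform on $[0,1]^J$, $X\in\{-1,1\}$, $E(X|W)=\zeta(W_1)$, $\epsilon\sim N(0,1)$, and $h_j(w)=w-1/2$ for $j\ge2$.

We also consider replacements for the isotonic fit. A *monotone rule* computes nondecreasing functions $\tilde h_1,\dots,\tilde h_J$ on $[0,1]$ from $(Y_i-X_i\beta_0,W_i)_{i\le n}$. We require that, uniformly over $\mathcal G_s$, $\max_j\|\tilde h_j\|_\infty=O_P(1)$ and $\tilde h_1(w)-h_1(w)=o_P(1)$ for each $w\in(0,1)$. No rate is required. The score of the rule is

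$$\tilde T_n=n^{-1/2}\sum_iX_i\Big\{Y_i-X_i\beta_0-\sum_j\tilde h_j(W_{ij})\Big\}.$$

**Theorem 4.2.** *Let $0<s<1/2$, and let $a_n\to0$ be any positive sequence.*

*(i) For a generic pair in $\mathcal G_s$,*

$$\limsup_nP\{|\hat\beta_n-\beta_0|>a_nn^{-(1+s)/3}\}=1,$$

*and $l_n(\beta_0)\to\infty$ in probability along a subsequence.*

*(ii) Given any monotone rule, for a generic pair in $\mathcal G_s$,*

$$\limsup_nP\{|\tilde T_n|>a_n\sqrt n\,(n\log n)^{-(1+s)/3}\}=1.$$

Part (ii) fails for unconstrained fits. For $J=1$, average $Y_i-X_i\beta_0$ over consecutive groups of about $n^{1/4}$ observations, in the spirit of differencing [18]. The contribution of $h_1$ to the score is then $O(n^{-1/4})$, and the contribution of the errors has variance at most $\sigma^2$. This score is bounded in probability for every $\zeta$. A monotone rule cannot undersmooth enough to achieve this.

## 5. Conclusion

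With pairwise independent isotonic covariates, $V_*=0$ is exactly the condition under which the limit laws hold for all strictly increasing components. Likewise, $V_*<\infty$ is exactly the condition for root-$n$ consistency for all monotone components.

Three questions remain. First, the counterexamples of Theorem 2.1 need not satisfy the polynomial growth condition S1 of [4]. Theorem 4.2 supplies counterexamples that do for every $s<1/2$, but we do not settle the endpoint $s=1/2$ under S1. Second, our lower bounds hold along subsequences. Third, we have not treated dependent $W_j$ or the profile EL ratio for a proper subvector of $\beta$.

## Appendix

### Regularity conditions C1–C3

**C1.** $W_1,\dots,W_J$ are pairwise independent and uniform on $[0,1]$.

**C2.** $X\in[-1,1]^p$, $EX=0$, and $A$ is positive definite.

**C3.** $\epsilon$ is independent of $(X,W)$, $E\epsilon=0$, and $0<\sigma^2<\infty$.

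These conditions are assumed throughout. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^n$, and $g(W_j)$ for the vector $(g(W_{ij}))_i$. The matrices $\mathbb X$ and $\mathbb U$ have rows $X_i'$ and $U_i'$. For a partition $\pi$ into intervals, $g_\pi$ equals $g_I$ on each $I\in\pi$. The $L^q[0,1]$ norm is $\|g\|_q$.

A *$j$-run* is a set of indices that are consecutive in the order of $W_j$. A *$j$-tail* is a $j$-run containing the first or last index in that order. The average over $S$ is $\mathrm{Av}_S$. Put $H=\max_j\{h_j(1)-h_j(0)\}$. The stochastic bounds in Lemmas A.1 and A.3 are uniform over models with a common error law and a common bound on $H$.

For $|b|\le n^{-1/4}$, choose any representation

$$\hat f(\beta_0+b)=\hat c\mathbf 1_n+\sum_j\{h_j(W_j)+\Delta_j\},\qquad h_j(W_j)+\Delta_j\in\mathcal K_j,\qquad\sum_i\Delta_{ji}=0 .$$

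The residuals $r=r(\beta_0+b)$ sum to zero, so

$$r=\epsilon-\mathbb Xb-\hat c\mathbf 1_n-\sum_j\Delta_j,\qquad\hat c=\bar\epsilon-\bar X'b.\tag{A.1}$$

Minimizing over one component at a time shows that $h_j(W_j)+\Delta_j$ is the isotonic regression of $h_j(W_j)+\Delta_j+r$ in the order of $W_j$.

The first lemma separates the components.

**Lemma A.1.** *The following hold uniformly in $|b|\le n^{-1/4}$.*

*(a) $\|\Delta_j\|_\infty=O_P(1)$ and $\|\Delta_j\|=O_P(n^{1/4})$.*

*(b) Let $v_i=v^{(n)}(X_i,W_i)$ for uniformly bounded nonrandom functions $v^{(n)}$, with $E(v_i|W_{ij})=0$. Then $\langle v,\Delta_j\rangle=o_P(\sqrt n)$.*

*(c) With probability tending to one, every $j$-run $S$ satisfies*

$$\Big|\sum_{i\in S}\sum_{k\ne j}\Delta_{ki}\Big|\le n^{-1/9}|S|^{1/2}+\log^2n.$$

**Proof.** Let $M=\max_j\|\Delta_j\|_\infty$. The total variation $\mathrm{TV}(\Delta_j)$, taken in the order of $W_j$, is at most $2(M+H)$. The max–min formula for isotonic regression gives

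$$|\Delta_{ji}|\le H+G_n+\max_{S\ni i}\sum_{k\ne j}|\mathrm{Av}_S\Delta_k|,\tag{A.2}$$

where $S$ ranges over $j$-tails. Here $G_n=2\sqrt p+2\max|\mathrm{Av}_S\epsilon|$, with the maximum over all tails, and $G_n=O_P(1)$ by the strong law.

For $k\ne j$, let $F_S$ be the empirical distribution function of $(W_{ik})_{i\in S}$, and $F$ that of the whole sample. Summation by parts gives

$$|\mathrm{Av}_S\Delta_k|\le\mathrm{TV}(\Delta_k)\|F_S-F\|_\infty.\tag{A.3}$$

In the order of $W_j$, the $W_{ik}$ are independent and uniform. By the Glivenko–Cantelli theorem, we can choose a fixed $q$ so that, with probability as close to one as desired, $\|F_S-F\|_\infty\le1/(4J^2)$ for all tails with $|S|>q$ and all $k\ne j$.

Call an index *$j$-extreme* if it is among the first or last $q$ in the order of $W_j$. With probability $1-O(1/n)$, no index is extreme for two values of $j$. Work on these two events, and let $M'$ be the maximum of $|\Delta_{ji}|$ over pairs for which $i$ is not $j$-extreme. A $j$-tail containing such an $i$ has more than $q$ elements. So (A.2) and (A.3) give

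$$M'\le H+G_n+(M+H)/(2J).$$

A $j$-tail with at most $q$ elements contains no $k$-extreme index, so $|\mathrm{Av}_S\Delta_k|\le M'$ on it. Applying (A.2) again,

$$M\le H+G_n+\frac{M+H}{2J}+(J-1)M'\le J(H+G_n)+\frac{M+H}2 .$$

Hence $M=O_P(1)$.

The projection inequality gives $\langle r,\Delta_j\rangle\ge0$. By (A.1),

$$\|\Delta_j\|^2\le|\langle\Delta_j,\epsilon\rangle|+\sum_{k\ne j}|\langle\Delta_j,\Delta_k\rangle|+\sqrt p\,n^{1/4}\|\Delta_j\|.$$

The sums of $\epsilon$ over $j$-tails are uniformly $O_P(\sqrt n)$ by Kolmogorov's inequality. So are those of $\Delta_k$, by (A.3) and tightness of the bivariate empirical process. Summation by parts bounds the first two terms by $O_P(\sqrt n)$, which proves (a).

Put $n'=\lceil n^{3/4}\rceil$, and let $\omega_j(v)$ be the largest absolute sum of $v$ over a $j$-run of size at most $2n'$. Split the indices into $j$-runs with sizes between $n'$ and $2n'$. On each run, sum by parts around an index where $|\Delta_{ji}|$ is smallest. Simultaneously for all $v\in\mathbb R^n$, this yields

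$$|\langle v,\Delta_j\rangle|\le\Big\{\mathrm{TV}(\Delta_j)+\frac1{n'}\sum_i|\Delta_{ji}|\Big\}\omega_j(v)=O_P(1)\,\omega_j(v).\tag{A.4}$$

In (b), Hoeffding's inequality conditional on $(W_{ij})_i$ and a union bound give $\omega_j(v)=O_P(n^{3/8}\sqrt{\log n})$. This proves (b).

For (c), apply (A.4) to $\Delta_k$ with $v_i=1\{i\in S\}-|S|/n$. The sum of $v$ over a $k$-run is a centered hypergeometric variable. Bernstein's inequality holds for sampling without replacement by [7, Theorem 4]. A union bound over at most $n^4$ pairs of runs shows that, with probability tending to one,

$$\omega_k(v)\le C\{(|S|n^{-1/4}\log n)^{1/2}+\log n\}$$

for all $S$. This proves (c). □

**Lemma A.2.** *Uniformly in $|b|\le n^{-1/4}$,*

$$n^{-1/2}\mathbb U'r(\beta_0+b)=n^{-1/2}\mathbb U'\epsilon-A\sqrt n\,b+o_P(1).\tag{A.5}$$

*We always have $|T_n(\beta_0)|\le p\sqrt n|\hat\beta_n-\beta_0|$. Along any sequence on which $T_n(\beta_0)=o_P(n^{1/4})$,*

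$$\sqrt n|\hat\beta_n-\beta_0|\le C|T_n(\beta_0)|+o_P(1).$$

**Proof.** We have $E(U|W_j)=0$ and $E(UX')=A$. So (A.5) follows from (A.1) and Lemma A.1(b).

The function $\|r(\beta)\|^2$ is convex, with gradient $-2\sqrt n\,T_n(\beta)$. Thus $T_n(\hat\beta_n)=0$. The residual map of a convex projection is 1-Lipschitz, which gives the first inequality.

For the second, let $b=t(\hat\beta_n-\beta_0)$, where $t\le1$ is the largest value with $|b|\le n^{-1/4}$. Put $d=r(\beta_0)-r(\beta_0+b)$. Convexity gives $b'T_n(\beta_0+b)\ge0$. The residual map is firmly nonexpansive, so

$$\|d\|^2\le\langle d,\mathbb Xb\rangle\le\sqrt n|b|\,|T_n(\beta_0)|.$$

On the other hand, (A.5) and boundedness of $U$ give $\|d\|\ge c\sqrt n|b|-o_P(1)$ for some $c>0$. Therefore $\sqrt n|b|\le C|T_n(\beta_0)|+o_P(1)$. The right side is $o_P(n^{1/4})$, so $t=1$ with probability tending to one. □

The next lemma is the main upper bound. It uses a Whitney-type decomposition [15] whose scale is set by the local growth of $h_j$.

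**Lemma A.3.** *Fix $j$ and $L<\infty$. There are partitions $\mathcal P_n$ of $(0,1]$ into intervals, called cells, that depend only on $n$ and $h_j$ and have the following properties.*

*(a) There are at most $Cn^{1/3}$ cells, and adjacent cells differ in length by a factor of at most two. If $h_j$ is strictly increasing, the mesh tends to zero. If $h_j$ is a step function, each point of a cell $I$ is within $10|I|$ of a jump or of $\{0,1\}$.*

*(b) For bounded $g$, let $\Omega_n(g)=\sum\nu_g(I\cup I')$, summed over pairs of adjacent cells. Then*

$$\sup_{|b|\le L/\sqrt n}n^{-1/2}|\langle g(W_j),r(\beta_0+b)\rangle|\le Z_n+o_P(1),$$

*where $Z_n\ge0$ and $EZ_n\le C\{\Omega_n(g)+\|g-g_{\mathcal P_n}\|_2\}$. The constant $C$ does not depend on $g$ or $n$.*

*In addition, if the errors are normal, then $\|\hat f(\beta_0)-f\|^2=O_P(n^{1/3})$.*

**Proof.** *Step 1: the partition.* Write $h=h_j$, extended by $-\infty$ to the left of $0$ and by $+\infty$ to the right of $1$. For a dyadic interval $I$, let $I^*$ be the closed concentric interval of length $5|I|$. Call $I$ *quiet* if the increment of $h$ across $I^*$ is at most $(n|I|)^{-1/2}$. Let $\tau$ be the power of two in $(n^{-2/3}/2,n^{-2/3}]$. Starting from $(0,1]$, bisect every interval that is not quiet and is longer than $\tau$. This produces $\mathcal P_n$.

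The parent of a cell is never quiet. A cell that is not quiet has length $\tau$, and the two end cells are of this kind.

Suppose that adjacent cells satisfied $|I'|\le|I|/4$. Then $I$ would be quiet, and the parent $P$ of $I'$ would satisfy $P^*\subset I^*$. So $P$ would be quiet, a contradiction. Adjacent lengths therefore differ by a factor of at most two, and $I^*$ contains the neighbors of $I$.

At most $\min\{1/\ell,\,4+5H\sqrt{n\ell}\}$ dyadic intervals of length $\ell$ fail to be quiet. Summing over dyadic $\ell\ge\tau$ bounds the number of bisections by $Cn^{1/3}$. If $h$ is strictly increasing, any fixed dyadic interval eventually fails to be quiet. If $h$ is a step function and $P$ is not quiet, then $P^*$ contains a jump or one of $0,1$. This proves (a).

*Step 2: local noise.* Put

$$\Delta=\Delta_j+\hat c\mathbf 1_n,\qquad e=-\mathbb Xb-\sum_{k\ne j}\Delta_k,\qquad y=h(W_j)+\epsilon+e .$$

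The isotonic regression of $y$ is $h(W_j)+\Delta$, and its residual is $r$. By Lemma A.1(c) and Chernoff's bound, the following hold on an event of probability tending to one:

- $|\sum_Se_i|\le C|S|^{1/2}+\log^2n$ for all $j$-runs $S$ and all $|b|\le L/\sqrt n$;
- each dyadic interval of length $\tau$ contains between $n\tau/2$ and $2n\tau$ of the $W_{ij}$.

The pathwise bounds below are asserted on this event.

For each cell endpoint $t$, select a cell having that endpoint and call its length $\ell_t$. Define

$$\gamma_t=\tfrac14(2n\ell_t)^{-1/2},\qquad\xi_t=1+\gamma_t\max_S\Big\{\Big|\sum_S\epsilon_i\Big|-\gamma_t|S|/2\Big\}.$$

The maximum is over $j$-runs that start immediately to the right of $t$ or end immediately to its left, including the empty run.

Kingman's inequality [10] states that a centered random walk $(S_k)$ with step variance $\sigma^2$ satisfies $E\sup_{k\ge0}(S_k-\gamma k)\le\sigma^2/(2\gamma)$ for $\gamma>0$. Hence $E(\xi_t|X,W)\le C$. For normal errors the supremum has tail at most $\exp(-2\gamma x/\sigma^2)$, so also $E\xi_t^2\le C$. Since $\log^2n\le1/\gamma_t$ for large $n$, every run adjoining $t$ satisfies

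$$\Big|\sum_S(\epsilon_i+e_i)\Big|\le\gamma_t|S|+C\xi_t/\gamma_t.\tag{A.6}$$

*Step 3: cumulative residuals.* Let $D(t)=\sum_{W_{ij}\le t}r_i$, which is nonnegative. It is zero unless a level set of the isotonic fit has nonempty parts $Q_-$ and $Q_+$ on the two sides of $t$. In that case, if $\hat\theta$ is the fitted level,

$$D(t)=\sum_{Q_-}(y_i-\hat\theta)=\sum_{Q_+}(\hat\theta-y_i).$$

Consequently, for every real $\theta$,

$$D(t)\le\max\Big\{\sum_{Q_-}(y_i-\theta),\ \sum_{Q_+}(\theta-y_i)\Big\}.\tag{A.7}$$

Let $P$ be the parent of the cell selected for $t$. The increment of $h$ across $P^*$ exceeds $4\gamma_t$. If the increment from $t$ to the right end of $P^*$ exceeds $2\gamma_t$, take $\theta=h(t)+\gamma_t$. Otherwise take $\theta=h(t)-\gamma_t$. In both cases, $h-\theta$ to the left of $t$ and $\theta-h$ to the right of $t$ are at most $-\gamma_t+2\gamma_t1_{P^*}$. The interval $P^*$ contains at most $20n\ell_t$ observations. So (A.6) and (A.7) give

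$$0\le D(t)\le C\xi_t\sqrt{n\ell_t}.\tag{A.8}$$

*Step 4: the error on a cell.* Let $I$ be a cell other than the two end cells, and let $(u,v]$ be its union with its two neighbors. For $W_{ij}\in I$, the max–min formula bounds the fitted value by the largest average of $y$ over a run that contains $i$ and ends at $v$. Such a run contains the observations in the right neighbor, so its size is at least $n|I|/4$. Apply (A.6), and argue symmetrically at $u$. With $\xi_I=\xi_u+\xi_v$, we obtain

$$|\Delta_i|\le h(v)-h(u)+C\xi_I(n|I|)^{-1/2}.$$

If $I$ is quiet, the last term absorbs $h(v)-h(u)$. The other cells have length $\tau$, and their increments $h(v)-h(u)$ sum to at most $3H$. On the end cells, use Lemma A.1(a) and set $\xi_I=1$. Altogether,

$$\max_{W_{ij}\in I}|\Delta_i|\le C\xi_I(n|I|)^{-1/2}+d_I,\tag{A.9}$$

where $d_I\geq0$, $d_I=0$ unless $|I|=\tau$, and $\sum_Id_I=O_P(1)$. For normal errors it follows that

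$$\|\Delta\|^2\le C\sum_I\xi_I^2+Cn\tau\sum_Id_I^2=O_P(n^{1/3}).$$

Summing over $j$, and using $\hat c=O_P(n^{-1/2})$, proves the last assertion of the lemma.

*Step 5: proof of (b).* Let $\bar g=g_{\mathcal P_n}$ and $z=(g-\bar g)(W_j)$. Then

$$\langle g(W_j),r\rangle=\langle\bar g(W_j),r\rangle+\langle z,\epsilon-\mathbb Xb\rangle-\sum_{k\ne j}\langle z,\Delta_k\rangle-\langle z,\Delta\rangle .$$

If $I$ and $I'$ meet at $t$, then $|g_I-g_{I'}|\le C\ell_t^{-1/2}\nu_g(I\cup I')$. Summation by parts and (A.8) bound the absolute value of the first term by $C\sqrt n\sum_t\xi_t\nu_g(I\cup I')$.

The supremum over $b$ of the absolute value of the second term has expectation at most $C\sqrt n\|g-\bar g\|_2$. The third term is $o_P(\sqrt n)$ by C1 and Lemma A.1(b). By (A.9), the absolute value of the fourth is at most

$$C\sum_I\xi_I(n|I|)^{-1/2}\sum_{W_{ij}\in I}|z_i|+O_P(n\tau).$$

The expectation of this double sum is at most $C\sqrt n\sum_I\nu_g(I)\le C\sqrt n\,\Omega_n(g)$. Since $n\tau\le n^{1/3}$, part (b) follows. □

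For the lower bounds, let $\mathbb B$ be standard Brownian motion and $\mathbb C_I$ its greatest convex minorant on $I$. Write $\mathbb C=\mathbb C_{[0,1]}$. The max–min formula gives

$$\inf_{v\ge u}\frac{\mathbb B(v)}v\le\mathbb C'(u)\le\sup_{v\le u}\frac{\mathbb B(1)-\mathbb B(v)}{1-v}.$$

By Doob's inequality for reverse martingales,

$$\{E\,\mathbb C'(u)^2\}^{1/2}\le2u^{-1/2}+2(1-u)^{-1/2}.\tag{A.10}$$

Hence $m(u)=E\{\mathbb B(u)-\mathbb C(u)\}$ is absolutely continuous. It is nonnegative, vanishes at $0$ and $1$, and has integral $m_1>0$. For an interval $I$ with left endpoint $a$, define

$$\kappa_g(I)=|I|^{1/2}\int_0^1g(a+|I|u)\,m'(u)\,du .$$

**Lemma A.4.** *Let $h_j$ be constant on each interval of a finite partition $\pi$, with a positive jump at each interior endpoint. For bounded $g$, the variable $n^{-1/2}\langle g(W_j),r(\beta_0)\rangle$ converges in distribution. The limit has mean $\sigma\sum_{I\in\pi}\kappa_g(I)$ and variance at most $C\sigma^2\|g-g_\pi\|_3^2$, where $C$ is absolute.*

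**Proof.** Keep the notation of the last proof, with $b=0$. At a jump $t$, use (A.7) with $\theta$ the midpoint of the jump. Both sums then have a fixed negative drift. The strong law and Lemma A.1(c) give $D(t)=O_P(\log^2n)$.

Let $G$ be the greatest convex minorant of the cumulative sum diagram of $y$. Let $G_I$ be that of the part of the diagram belonging to $I\in\pi$, and let $d$ be the larger value of $D$ at the endpoints of $I$. On that part,

$$G_I-d\le G\le G_I .$$

The first inequality holds because replacing $G$ there by $\max(G,G_I-d)$ leaves a convex minorant of the whole diagram.

The constant value of $h_j$ on $I$ does not affect the gap between the diagram and $G_I$. The partial sums of $e$ are uniformly $o_P(\sqrt n)$ by Lemma A.1(c). Taking convex minorants is a contraction in the uniform norm. Donsker's theorem and the Glivenko–Cantelli theorem therefore show that $n^{-1/2}D$ converges in distribution to the process that equals $\sigma(\mathbb B-\mathbb C_I)$ on each $I$. For step functions $g$, it follows that

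$$n^{-1/2}\langle g(W_j),r\rangle\xrightarrow{d}\sigma\sum_{I\in\pi}\chi_I,\qquad\chi_I=\int_I(g-g_I)\,d(\mathbb B-\mathbb C_I).\tag{A.11}$$

For any bounded $g$, the $\chi_I$ are independent, and Brownian scaling gives $E\chi_I=\kappa_g(I)$. The right side of (A.10) belongs to $L^{3/2}$. Minkowski's and Hölder's inequalities thus give

$$E\chi_I^2\le C|I|\Big(|I|^{-1}\int_I|g-g_I|^3\Big)^{2/3}.$$

By Jensen's inequality, $\sum_IE\chi_I^2\le C\|g-g_\pi\|_3^2$. This is the variance bound, and it also shows that the limit in (A.11) depends continuously on $g\in L^3$.

Let $d_\pi(w)$ be the distance from $w$ to the endpoints of the intervals of $\pi$. By Lemma A.3(a), every bounded $g$ satisfies

$$\Omega_n(g)\le C\int|g|\,d_\pi^{-1/2}\le C_\pi\|g\|_3 .$$

Apply this bound and Lemma A.3(b) to the difference between $g$ and a step function close to it in $L^3$. This extends (A.11) to all bounded $g$. □

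The last lemma shows that the biases $\kappa_g(I)$ detect all of the oscillation measured by $V$.

**Lemma A.5.** *Let $g$ be bounded and let $\delta>0$.*

*(a) Given $\eta>0$ and either sign, every subinterval of $[0,1]$ has a partition $\pi$ of mesh at most $\delta$ with $\pm\sum_{I\in\pi}\kappa_g(I)\ge-\eta$.*

*(b) There is an absolute $c_0>0$ such that, whenever $0\le x<c_0V_\delta(g)$, some partition $\pi$ of $[0,1]$ of mesh at most $\delta$ satisfies $|\sum_{I\in\pi}\kappa_g(I)|>x$.*

**Proof.** Define the moving average

$$M_\rho(t)=m_1^{-1}\int_0^1g(t+\rho u)m(u)\,du .$$

It is absolutely continuous, with $M_\rho'(t)=-m_1^{-1}\rho^{-3/2}\kappa_g([t,t+\rho])$. Fix $I=[a,b]$ and $\rho<|I|$. For $\theta\in[0,1)$, let $\mathcal F_\theta$ consist of the intervals $[a+(k+\theta)\rho,\,a+(k+1+\theta)\rho]$, $k\ge0$, that lie in $I$. Then

$$\int_0^1\sum_{Q\in\mathcal F_\theta}\kappa_g(Q)\,d\theta=-m_1\sqrt\rho\,\{M_\rho(b-\rho)-M_\rho(a)\},\tag{A.12}$$

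$$\int_0^1\sum_{Q\in\mathcal F_\theta}|\kappa_g(Q)|\,d\theta=m_1\sqrt\rho\int_a^{b-\rho}|M_\rho'|.\tag{A.13}$$

The right side of (A.12) is $O(\sqrt\rho)$. So is $\kappa_g$ on each of the two pieces of $I$ left uncovered by $\mathcal F_\theta$. Choosing $\rho$ small, and then a suitable $\theta$, proves (a).

Let $K_\delta(g)$ be defined as $V_\delta(g)$, with $|\kappa_g|$ in place of $\nu_g$. We claim that

$$V_\delta(g)\le C_1K_\delta(g)\tag{A.14}$$

for an absolute constant $C_1$.

Divide $I$ into $N\ge2$ intervals $I_k$ of length $\rho=|I|/N$, and let $\alpha_k$ be the value of $M_\rho$ at the left endpoint of $I_k$. Since $m$ is bounded,

$$\int_{I_k}|g-\alpha_k|\le C\int_{I_k}|g-g_{I_k}|.$$

Also $|\alpha_k-\alpha_1|\le\int_a^{b-\rho}|M_\rho'|$ and $\int_I|g-g_I|\le2\int_I|g-\alpha_1|$. Together with (A.13), these give

$$\nu_g(I)\le CN^{-1/2}\sum_k\nu_g(I_k)+CN^{1/2}\int_0^1\sum_{Q\in\mathcal F_\theta}|\kappa_g(Q)|\,d\theta .$$

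Summing over a family of nonoverlapping intervals yields

$$V_\delta(g)\le CN^{-1/2}V_\delta(g)+CN^{1/2}K_\delta(g).$$

A sufficiently large absolute $N$ proves (A.14) whenever $V_\delta(g)<\infty$.

For general $g$, put $g^\eta(t)=\int_0^1g((1-\eta)t+\eta u)\,du$ with $0<\eta<1$. This function is Lipschitz, so (A.14) applies to it. Moreover,

$$\kappa_{g^\eta}(I)=(1-\eta)^{-1/2}\int_0^1\kappa_g((1-\eta)I+\eta u)\,du,$$

so $K_\delta(g^\eta)\le(1-\eta)^{-1/2}K_\delta(g)$. As $\eta\downarrow0$, $g^\eta\to g$ in $L^1$. Since $V_\delta$ is lower semicontinuous on $L^1$, (A.14) follows.

Take $c_0=1/(2C_1)$. If $x<c_0V_\delta(g)$, some admissible family has $\sum|\kappa_g(I)|>2x$. Its members of one sign have $|\sum\kappa_g(I)|>x$. Fill the finitely many gaps using (a), with the same sign and a sufficiently small $\eta$. This proves (b). □

**Proof of Theorem 2.1.** Write

$$R_n=T_n(\beta_0)-n^{-1/2}\mathbb U'\epsilon .$$

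By (A.5),

$$R_n=n^{-1/2}\sum_j\sum_i\zeta_j(W_{ij})r_i(\beta_0)+o_P(1).\tag{A.15}$$

*Sufficiency.* The unions of adjacent cells form two nonoverlapping families. Hence $\Omega_n(g)\le2V_{2\delta_n}(g)$, where $\delta_n$ is the mesh of $\mathcal P_n$. Also $V_1(g)\le V_\delta(g)+2\|g\|_\infty\delta^{-1/2}$.

If $V_*<\infty$, Lemma A.3 therefore gives $R_n=O_P(1)$, and Lemma A.2 gives root-$n$ consistency. If $V_*=0$ and $h$ is strictly increasing, then $\delta_n\to0$. Both $\Omega_n(g)$ and $\|g-g_{\mathcal P_n}\|_2$ then tend to zero for each coordinate $g$ of $\zeta_j$, so $R_n=o_P(1)$.

*Linearization.* For strictly increasing $h$, whatever the value of $V_*$, we claim that

$$\sup_{|b|\le L/\sqrt n}|T_n(\beta_0+b)-T_n(\beta_0)+A\sqrt n\,b|=o_P(1).\tag{A.16}$$

Let $g$ be a coordinate of $\zeta_j$, let $g_0$ be Lipschitz, and put $d=r(\beta_0+b)-r(\beta_0)$. Lemma A.3 gives $\langle g_0(W_j),d\rangle=o_P(\sqrt n)$ uniformly in $b$. Since $\|d\|\le\|\mathbb Xb\|\le L\sqrt p$,

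$$n^{-1/2}|\langle(g-g_0)(W_j),d\rangle|\le L\sqrt p\,\|g-g_0\|_2+o_P(1).$$

The norm $\|g-g_0\|_2$ can be made arbitrarily small. With (A.5), this proves (A.16). By Lemma A.2, along any subsequence on which $T_n(\beta_0)$ is tight,

$$\sqrt n(\hat\beta_n-\beta_0)=A^{-1}(n^{-1/2}\mathbb U'\epsilon+R_n)+o_P(1).\tag{A.17}$$

The central limit theorem now gives (i).

*Necessity.* Suppose that $V_*>0$, and that it is attained by a given coordinate of $\zeta_{j_0}$. Apply Lemma A.5(b) to that function, and Lemma A.5(a) to the same coordinate of every other $\zeta_j$. For each integer $q\ge1$, this gives partitions $\pi_1^q,\dots,\pi_J^q$ of mesh at most $1/q$ such that

$$\mu_q=\sigma\sum_j\sum_{I\in\pi_j^q}\kappa_{\zeta_j}(I)\quad\text{satisfies}\quad|\mu_q|\ge\sigma\min(c_0V_*/2,\,q).$$

Here $\kappa$ acts coordinatewise. Pass to a subsequence on which either $\mu_q\to\mu\in\mathbb R^p$ or $|\mu_q|\to\infty$. In the first case put $E_N=\{x:|x-\mu|<1/N\}$, and in the second put $E_N=\{x:|x|>N\}$. Define

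$$\mathcal O_N=\{h\in\mathcal H:\ P_h(R_n\in E_N)>1-1/N\text{ for some }n\ge N\}.$$

For fixed covariates and errors, $R_n$ is continuous in $h$. Since $E_N$ is open, Fatou's lemma shows that $\mathcal O_N$ is open.

To prove density, fix $h\in\mathcal H$ and $\eta>0$. For large $q$ there are step functions on the partitions $\pi_j^q$, with positive jumps, within $\eta$ of the $h_j$. For these components, (A.15), Lemma A.4 and Chebyshev's inequality give, for each $x>0$,

$$\limsup_nP(|R_n-\mu_q|\ge x)\le Cx^{-2}\max_j\|\zeta_j-(\zeta_j)_{\pi_j^q}\|_3^2 .$$

The right side tends to zero as $q\to\infty$. We may therefore choose $q$, and then $n\ge N$, so that $P(R_n\in E_N)>1-1/N$. Now replace each jump by a linear ramp on a very short interval. With $n$ fixed, this changes the sample with arbitrarily small probability. The resulting continuous tuple lies in $\mathcal O_N$ and within $3\eta$ of $h$.

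By Baire's theorem, generic $h$ is strictly increasing and lies in every $\mathcal O_N$. For such $h$, along a subsequence and in probability, $R_n\to\mu$ in the first case and $|R_n|\to\infty$ in the second.

If $V_*<\infty$, the second case contradicts the bound $R_n=O_P(1)$ already proved. So the first case holds, $|\mu|\ge c_0\sigma V_*/2$, and (A.17) gives (ii). If $V_*=\infty$, the second case holds, and the first inequality of Lemma A.2 gives (iii). □

**Proof of Theorem 3.1.** Evaluate all quantities at $\beta_0$. Projection on a cone gives $\langle r,\hat f\rangle=0$, so $\sum_i\psi_i=\sqrt n\,T_n$.

Put $\psi_i^0=\epsilon_i\{X_i-f(W_i)\mathbf 1_p\}$ and $d=\hat f-f$. Lemma A.1(a) gives $\|d\|_\infty=O_P(1)$ and $\|d\|^2=o_P(n)$. Thus $|\psi_i-\psi_i^0|\le O_P(1)(1+|\epsilon_i|)|d_i|$ uniformly in $i$. For each $L$,

$$n^{-1}\sum_i\epsilon_i^2d_i^2\le L^2\|d\|^2/n+\|d\|_\infty^2\,n^{-1}\sum_i\epsilon_i^21\{|\epsilon_i|>L\}.$$

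Letting $n\to\infty$ and then $L\to\infty$ shows that $\sum_i|\psi_i-\psi_i^0|^2=o_P(n)$. Hence

$$n^{-1}\sum_i\psi_i\psi_i'\xrightarrow{P}\sigma^2B,\qquad\max_i|\psi_i|=o_P(\sqrt n).\tag{A.18}$$

The dual form of EL [13] is $l_n=2\sup_\lambda\sum_i\log(1+\lambda'\psi_i)$, where the logarithm is $-\infty$ at nonpositive arguments. At $\lambda=u/\sqrt n$, (A.18) shows that the objective, including the factor $2$, equals

$$2u'T_n-\sigma^2u'Bu+o_P(1),$$

uniformly for bounded $u$. By concavity, whenever $T_n$ is tight,

$$l_n=\sigma^{-2}T_n'B^{-1}T_n+o_P(1).$$

The limits of $R_n$ found in the previous proof give (i) and (ii).

For (iii), take $\lambda$ in the direction of $T_n$, with length $\frac12(\sum_i|\psi_i|^2)^{-1/2}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$l_n\ge|T_n|\Big(n^{-1}\sum_i|\psi_i|^2\Big)^{-1/2}-\frac12.\tag{A.19}$$

By (A.18), this diverges whenever $|T_n|$ does. □

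**Proof of Theorem 4.1.** For each coordinate $g$ of $\zeta_j$, Lemma A.3(a) and Jensen's inequality give

$$\Omega_n(g)\le C\sum_{I\in\mathcal P_n}|I|^{1/2+s}\le C(n^{1/3})^{1/2-s}.$$

By (A.15) and Lemma A.3(b), $T_n(\beta_0)=O_P(n^{1/6-s/3})$. Lemma A.2 completes the proof. □

**Proof of Theorem 4.2.** Let $\tilde f$ be the vector of fitted values: the isotonic fit at $\beta_0$ in case (i), and the fit of the monotone rule in case (ii). Let $\tilde r$ be its residual and $\tilde T_n$ its score. Put $\rho_n=n^{-1/3}$ in case (i) and $\rho_n=(n\log n)^{-1/3}$ in case (ii).

Enlarging $a_n$, we may assume that $a_n\ge1/\log n$. Then $x_n=a_n\sqrt n\,\rho_n^{1+s}\to\infty$. It suffices to show that a generic pair satisfies

$$\limsup_nP(|\tilde T_n|>x_n)=1.$$

This is (ii), and it gives (i) by Lemma A.2 and (A.19).

For fixed $n$, the law of the sample depends continuously on $(h_1,\zeta)$ in total variation. The set of pairs with $P(|\tilde T_n|>x_n)>1-1/N$ for some $n\ge N$ is therefore open. By Baire's theorem, it is enough to show that it is dense. We do so by constructing priors, supported near any given pair, under which $P(|\tilde T_n|>x_n)\to1$. They are hypercube priors of the type used in Assouad's method [16], with the same signs perturbing both functions.

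*The prior.* Fix a pair in $\mathcal G_s$ and $\eta\in(0,1)$. Let $(h_1^0,\zeta^0)$ be its convex combination with $(w-1/2,0)$, with weight $\eta$ on the latter. Choose $\rho\sim a_n^{1/2}\rho_n$ such that $1/\rho$ is an integer. Then

$$\rho/\rho_n\to0,\qquad\sqrt n\,\rho\to\infty,\qquad\sqrt n\,\rho^{1+s}/x_n\to\infty .$$

For each interval $I_k=[k\rho,(k+1)\rho]\subset[1/4,3/4]$, let

$$\phi_k(w)=(4\pi)^{-1}\sin(2\pi w/\rho)\,1_{I_k}(w).$$

Let $\omega_k$ be independent random signs, and let $\lambda$ be an independent uniform variable on $[0,1]$. Set

$$\Phi=\sum_k\omega_k\phi_k,\qquad h_1=h_1^0+\eta\rho\Phi,\qquad\zeta=\zeta^0+\eta\lambda\rho^s\Phi .$$

The pair $(w-1/2+\rho\Phi,\lambda\rho^s\Phi)$ belongs to $\mathcal G_s$. By convexity so does $(h_1,\zeta)$, and it lies within $C\eta$ of the given pair.

From now on, probabilities include the prior, and functions inside inner products and Euclidean norms are evaluated at the $W_{i1}$. Let $f^0$ be the additive function with first component $h_1^0$, and put $d=f^0-\tilde f$. Then $\tilde r=\eta\rho\Phi+\epsilon+d$. The main step is to prove

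$$\langle\Phi,d\rangle=o_P(n\rho).\tag{A.20}$$

The coefficients $\alpha_k=\langle\phi_k,d\rangle$ are functions of the data $\mathcal Z=(Y_i-X_i\beta_0,W_i)_{i\le n}$. Given $\mathcal Z$, the $\omega_k$ are independent, with means

$$\theta_k=\tanh\big(\eta\rho\langle\phi_k,\eta\rho\Phi+\epsilon\rangle\big).$$

Consequently,

$$\langle\Phi,d\rangle=\theta'\alpha+O_P(|\alpha|).\tag{A.21}$$

With probability tending to one, $\max_k\|\phi_k\|^2\le n\rho$. On this event, conditionally on the $W_i$, the $\theta_k$ are independent, symmetric and sub-Gaussian with variance proxy $Cn\rho^3$. In particular, $|\theta|=O_P(\sqrt n\,\rho)$.

*Proof of (A.20) in case (i).* The last assertion of Lemma A.3 holds uniformly over $\mathcal G_s$. Hence $\|d\|=O_P(n^{1/6})$ and $|\alpha|=O_P(\sqrt{n\rho}\,n^{1/6})$. By the Cauchy–Schwarz inequality, (A.21) is $n\rho\cdot O_P(\rho^{1/2}n^{1/6})=o_P(n\rho)$.

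*Proof of (A.20) in case (ii).* For an interval $Q$ with right endpoint $1$, define the vector $c(j,Q)$ by

$$c_k(j,Q)=\sum_i\phi_k(W_{i1})1\{W_{ij}\in Q\}.$$

A bounded nondecreasing function is a constant plus a mixture of indicators of such intervals. Thus $\alpha$ is a signed mixture of the vectors $c(j,Q)$, with total absolute mass $O_P(1)$.

Symmetrization and Doob's inequality give $E\sup_Q|c_k-Ec_k|^2\le Cn\rho$. Summing over $k$,

$$\sup_{j,Q}|c(j,Q)-Ec(j,Q)|=O_P(\sqrt n).\tag{A.22}$$

The vector $Ec(j,Q)$ vanishes for $j\ge2$. For $j=1$ it has at most one nonzero coordinate, of size at most $n\rho$. So $\sup_{j,Q}|c(j,Q)|=O_P(n\rho)$. Given the $W_i$, there are at most $J(n+1)$ distinct vectors $c(j,Q)$. The sub-Gaussian maximal inequality therefore gives

$$\theta'\alpha=O_P\big(n\rho\sqrt{n\rho^3\log n}\big)=o_P(n\rho).$$

Let $v_k$ be the oscillation of $h_1^0-\tilde h_1$ on $I_k$. Since $\int\phi_k=0$, we have $|n\int\phi_k(h_1^0-\tilde h_1)|\le n\rho v_k$. With (A.22), this yields

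$$|\alpha|\le O_P(\sqrt n)+n\rho\Big(\sum_kv_k^2\Big)^{1/2}.$$

Monotonicity gives $\sum_kv_k=O_P(1)$. It also turns pointwise consistency into uniform consistency on $[1/4,3/4]$, because the functions $h_1$ are uniformly Lipschitz. Thus $\max_kv_k=o_P(1)$ and $|\alpha|=o_P(n\rho)$. By (A.21), this proves (A.20).

*Conclusion.* With probability tending to one, $\|\Phi\|^2\ge cn$ for an absolute $c>0$. Also $\langle\Phi,\epsilon\rangle=O_P(\sqrt n)=o_P(n\rho)$. By (A.20), with probability tending to one,

$$\langle\Phi,\tilde r\rangle\ge c\eta n\rho/2 .$$

Now write $U_i=X_i-\zeta(W_{i1})$, so that

$$\sqrt n\,\tilde T_n=\langle U,\tilde r\rangle+\langle\zeta^0,\tilde r\rangle+\lambda\eta\rho^s\langle\Phi,\tilde r\rangle .$$

Given $(\omega,\lambda,\mathcal Z)$, the $U_i$ are independent and centered, with variance at most one. Since $\|\tilde r\|^2=O_P(n)$, the first term is $O_P(\sqrt n)=o_P(\sqrt n\,x_n)$.

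The variable $\lambda$ is independent of $(\omega,\mathcal Z)$. Given $(\omega,\mathcal Z)$, the sum of the other two terms is therefore uniform on an interval. With probability tending to one, this interval has length at least $c\eta^2n\rho^{1+s}/2$. Hence

$$P(|\tilde T_n|\le x_n)\le o(1)+\frac{Cx_n}{\eta^2\sqrt n\,\rho^{1+s}}\to0.$$

So for every $N$ and all large $n$, some pair in the support of the prior has $P(|\tilde T_n|>x_n)>1-1/N$. As $\eta$ was arbitrary, this proves density. □

## References

[1] F. Bravo, J.C. Escanciano, I. Van Keilegom, Two-step semiparametric empirical likelihood inference, Annals of Statistics 48 (2020) 1–26.

[2] C. Carolan, R. Dykstra, Asymptotic behavior of the Grenander estimator at density flat regions, Canadian Journal of Statistics 27 (1999) 557–566.

[3] G. Cheng, Semiparametric additive isotonic regression, Journal of Statistical Planning and Inference 139 (2009) 1980–1991.

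[4] G. Cheng, Y. Zhao, B. Li, Empirical likelihood inferences for the semiparametric additive isotonic regression, Journal of Multivariate Analysis 112 (2012) 172–182.

[5] R. Dai, H. Song, R.F. Barber, G. Raskutti, The bias of isotonic regression, arXiv:1908.04462.

[6] N.L. Hjort, I.W. McKeague, I. Van Keilegom, Extending the scope of empirical likelihood, Annals of Statistics 37 (2009) 1079–1111.

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[8] J. Huang, A note on estimating a partly linear model under monotonicity constraints, Journal of Statistical Planning and Inference 107 (2002) 343–351.

[9] H. Jankowski, Convergence of linear functionals of the Grenander estimator under misspecification, Annals of Statistics 42 (2014) 625–653.

[10] J.F.C. Kingman, Some inequalities for the queue GI/G/1, Biometrika 49 (1962) 315–324.

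[11] E. Mammen, K. Yu, Additive isotone regression, IMS Lecture Notes–Monograph Series 55 (2007) 179–195.

[12] S. McGrath, R. Mukherjee, Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional, arXiv:2212.14857.

[13] A.B. Owen, Empirical Likelihood, Chapman and Hall/CRC, Boca Raton, 2001.

[14] J. Söhl, Uniform central limit theorems for the Grenander estimator, arXiv:1411.6419.

[15] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, Princeton, 1970.

[16] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[17] M. Xu, Learning on semiparametric models with monotone functions, Working paper, London School of Economics, 2020.

[18] A. Yatchew, An elementary estimator of the partial linear model, Economics Letters 57 (1997) 135–143.

[19] K. Yu, On partial linear additive isotonic regression, Journal of the Korean Statistical Society 43 (2014) 11–17.
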